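# Networks of Instruments: Sharp Limits on Minimax-Regret Linear Estimation with Partial Moment Knowledge

Claude

*Autonomous unpublished manuscript*

***Abstract*—Michaeli and Eldar showed that if a signal and its measurements are linked only through their known covariances with one instrument, then two successive regressions give the minimax-regret linear estimator. We determine how far this extends when covariances are known along the edges of an arbitrary graph, whose nodes are random vectors of unrestricted dimension with possibly singular covariances. The answer depends on one number $m$: the number of minimal sets of nodes separating signal from measurements if all these sets are cliques, and $\infty$ otherwise. For finite $m$, a closed-form cascade of regressions has worst-case regret at most $(2m/(m+1))^2$ times the minimax value, however the error is weighted. This constant is sharp on every such graph, already for the ordinary regret. No linear estimator guarantees a smaller constant simultaneously for all linear functionals of the signal and all measurement values. For $m=\infty$, the best constant in this sense is $4$. Finally, on every fixed graph with $m\ge 2$, finding the minimax linear estimator for the ordinary regret admits no fully polynomial approximation scheme unless P = NP.**

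***Index Terms*—Minimax regret, partial knowledge, instrumental variables, positive semidefinite completion, clique separators.**

## I. Introduction

Estimating a signal $X$ from measurements $Y$ normally requires examples in which the two were recorded together. When none exist, an auxiliary vector $Z$, called an instrument, can connect a database of signals to a database of measurements. Michaeli and Eldar [1] studied the case in which the second-order moments of $(X,Z)$ and of $(Y,Z)$ are known. They proved that regressing $X$ on $Z$, and then regressing the result on $Y$, minimizes the worst-case regret among linear estimators.

Their applications lead naturally to more than one instrument. In [1], an image is enlarged by a factor $F^2$ by using the intermediate scale as an instrument. Enlargement by $F^3$ involves two instruments in series. Similarly, clean and degraded videos may be linked by audio in one pair of databases and by facial landmarks in another, with no record containing both. This gives two instruments in parallel. In general, the available knowledge is a graph whose edges join the vectors that have been observed together.

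The covariances consistent with such knowledge have been studied extensively. With one instrument this is the statistical matching problem [2], [3], and the unknown block ranges over a matrix ball centered at its conditional-independence value [4]. For general graphs, the standard choice is the maximum-entropy completion [5]–[7]. Its analytic-center property [8] bounds its regret by $4(1-1/p)^2$ times the minimax value, where $p$ is the total dimension of all the vectors. In high dimension this approaches $4$, which any consistent completion achieves by the triangle inequality. Successive regression has also been analyzed as a learning method under exact or approximate conditional mean independence [9]. We are not aware of a sharp comparison with the minimax estimator beyond the one-instrument case.

In this paper we give that comparison for every graph, for linear estimation from second-order moments. We associate with the graph a depth $m\in\{1,2,\dots,\infty\}$ and set

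$$\rho_m=\Big(\frac{2m}{m+1}\Big)^2,\qquad \rho_\infty=4. \tag{1}$$

For finite depth, a cascade of regressions is within a factor $\rho_m$ of minimax, in all dimensions and under all weightings of the error. Theorem 3 of [1] is the case $m=1$. We then construct, on every graph, examples on which no linear estimator improves on $\rho_m$ under all weightings at once. The possible constants are therefore exactly $1,\frac{16}{9},\frac94,\frac{64}{25},\dots$ and $4$. Two instruments in series give $16/9$, and two in parallel give $4$.

One can instead optimize for the ordinary regret alone. We show that this is NP-hard on every fixed graph of depth at least two, when the dimensions are part of the input. The task is to find the center of a smallest enclosing ball. The related hardness proof in [10] uses a symmetric set, whose center is known and whose radius is hard to compute. Here it is the center, that is, the estimator, that is hard to find.

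Section II formulates the problem and defines depth. The cascade is analyzed in Section III. Section IV contains the matching lower bounds, and Section V treats computational complexity. The longer proofs appear in the appendices.

## II. Problem Formulation

All means are known and have been subtracted. We write $\Gamma_{UV}=\mathbb E[UV^T]$ and denote the pseudo-inverse by $\dagger$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A contraction is a matrix with $\|W\|\le1$.

A *network* is a finite graph $G$ with two distinct nonadjacent nodes $s,t$ in the same connected component. Each node $v$ carries a random vector $Z_v$. The signal is $Z_s=X\in\mathbb R^M$, the measurements are $Z_t=Y\in\mathbb R^N$, and the other vectors are instruments. Only $Y$ is observed at estimation time.

An *instance* specifies the dimensions, the covariance of each $Z_v$, and the cross-covariance along each edge. A *completion* is a positive semidefinite covariance matrix of all the vectors that agrees with these blocks. We require that a completion exist and that $\Gamma_{YY}\succ0$. Other covariances may be singular, as in [1]. The set $\mathcal K$ of blocks $\Gamma_{XY}$ occurring in completions is nonempty, compact and convex.

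### A. Objectives

Every linear estimator can be written as $\hat X=C\Gamma_{YY}^{-1}Y$. Its regret is its mean-squared error (MSE) minus that of the linear minimum MSE (LMMSE) estimator, which uses $C=\Gamma_{XY}$. By orthogonality, the worst-case regret is

$$R(C)=\max_{\Gamma\in\mathcal K}\big\|(\Gamma-C)\Gamma_{YY}^{-1/2}\big\|_F^2 . \tag{2}$$

We call this the *ordinary regret* and put $R^*=\min_C R(C)$.

The LMMSE estimator does not depend on how errors are weighted, and it is natural to ask the same of its substitute. For a seminorm $\nu$ on $M\times N$ matrices, let

$$R_\nu(C)=\max_{\Gamma\in\mathcal K}\nu(\Gamma-C)^2,\qquad R^*_\nu=\min_C R_\nu(C). \tag{3}$$

This covers weighted MSE criteria. It also covers the *pointwise regret* $R_{w,y}$, defined by $\nu(D)=|w^TD\Gamma_{YY}^{-1}y|$. For Gaussian vectors, $R_{w,y}$ is the worst-case excess MSE in estimating $w^TX$, conditional on $Y=y$.

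By the triangle inequality, any two points of $\mathcal K$ are within $\nu$-distance $2\sqrt{R^*_\nu}$. Hence

$$R_\nu(C)\le4R^*_\nu\quad\text{for every } C\in\mathcal K \text{ and every }\nu. \tag{4}$$

### B. The Depth of a Network

A *separator* is a set of instruments that meets every path from $s$ to $t$. It is *minimal* if no proper subset is a separator. A *clique* is a set of pairwise adjacent nodes, so its joint covariance is known.

The *depth* of $G$ is the number of minimal separators if all of them are cliques, and is $\infty$ otherwise.

A path with $m$ instruments has depth $m$. A four-cycle with $s$ and $t$ opposite has infinite depth. Depth is not determined by distance. For example, the network on $s=0,1,\dots,\ell=t$ that joins nodes at most $b<\ell$ apart has depth $\ell-b$, although $t$ is only $\lceil \ell/b\rceil$ steps from $s$.

## III. Estimation via a Cascade of Regressions

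### A. The Cascade Estimator

Suppose that the depth $m$ is finite. Minimal separators are known to form a lattice [11]. When all are cliques, they form a chain.

**Lemma 1:** *Put $S_0=\{s\}$ and $S_{m+1}=\{t\}$. The minimal separators can be numbered $S_1,\dots,S_m$ so that the following holds. Let $A_i$ and $B_i$ be the components of $s$ and $t$ in $G-S_i$, with $A_0=B_{m+1}=\emptyset$. For $0\le i<j\le m+1$, the sets $S_i\setminus S_j$ and $S_j\setminus S_i$ are nonempty, and*

$$A_i\cup(S_i\setminus S_j)\subseteq A_j,\qquad B_j\cup(S_j\setminus S_i)\subseteq B_i. \tag{5}$$

*Moreover, $S_i\cup S_{i+1}$ is a clique for $0\le i\le m$.*

*Proof:* See Appendix A. ■

Let $V_i$ stack the vectors at the nodes of $S_i$. The *cascade* regresses $X$ on $V_1$, regresses the result on $V_2$, and continues until it reaches $Y$. It corresponds to

$$C_{\rm CAS}=\Gamma_{XV_1}\Gamma_{V_1V_1}^\dagger\Gamma_{V_1V_2}\Gamma_{V_2V_2}^\dagger\cdots\Gamma_{V_mV_m}^\dagger\Gamma_{V_mY}. \tag{6}$$

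By Lemma 1, every factor is known. With one instrument, (6) gives the estimator of [1, Theorem 3].

### B. Comparison with the Minimax Estimator

The proof in [1] changes the sign of a regression residual, which shows that $\mathcal K$ is symmetric about $C_{\rm CAS}$. For $m>1$ this symmetry can fail. Replacing the two signs by the $(m+1)$th roots of unity gives a substitute. Such averaging is also a standard way to prove Fejér's bound on nonnegative trigonometric polynomials [12].

**Theorem 2:** *Consider any instance on a network of finite depth $m$. For every $\Gamma\in\mathcal K$ there is a $\Gamma'\in\mathcal K$ with*

$$C_{\rm CAS}=\frac{\Gamma+m\Gamma'}{m+1}. \tag{7}$$

*Consequently, $R_\nu(C_{\rm CAS})\le\rho_mR^*_\nu$ for every seminorm $\nu$.*

*Proof:* See Appendix B. ■

### C. Worst Case Analysis

Theorem 6 of [1] bounds the regret by the MSE of the regression of $X$ on the instrument. To extend it, let $\hat X_0=X$, let $\hat X_i$ be the LMMSE estimate of $\hat X_{i-1}$ from $V_i$, and put $e=\sum_{i=1}^m\mathbb E\|\hat X_{i-1}-\hat X_i\|^2$. The instance determines $e$.

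**Proposition 3:** *At finite depth $m$, we have $R(C_{\rm CAS})\le me$. On the path with $m$ instruments, no estimator, linear or not, satisfies such a regret bound on all instances with a constant smaller than $m$.*

*Proof:* The LMMSE estimate and the cascade differ by the LMMSE estimate of $X-\hat X_m$ from $Y$. The regret is thus at most $\mathbb E\|X-\hat X_m\|^2$, which is at most $me$ by the Cauchy–Schwarz inequality.

For the converse, take unit-variance scalars with correlation $\cos\theta$ on the first $m$ edges and $0$ on the last. Then $e=1-\cos^{2m}\theta$. Planar unit vectors at angles $m\theta,(m-1)\theta,\dots,0,\pm\pi/2$ give two completions, with $\Gamma_{XY}=\pm\sin m\theta$. Under the corresponding Gaussian laws, an estimator $g(Y)$ has regrets $\mathbb E(g(Y)\mp Y\sin m\theta)^2$. One of these is at least $\sin^2m\theta$, and $\sin^2(m\theta)/e\to m$ as $\theta\to0$. ■

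## IV. Lower Bounds on Every Network

### A. A Scalar Example

Take a path with two instruments, unit variances, and correlation $\cos\theta$ on each edge, where $0<\theta\le\pi/3$. The triangle inequality for angles, as used in [13], gives $\Gamma_{XY}\ge\cos3\theta$. A planar configuration attains this bound, and an equilateral spherical triangle attains $\Gamma_{XY}=1$. Thus $\mathcal K=[\cos3\theta,1]$, whereas $C_{\rm CAS}=\cos^3\theta$.

For correlation $0.9$, the interval is $[0.216,1]$. The cascade uses $0.729$ and the minimax estimator uses $0.608$. Their worst-case regrets are about $0.263$ and $0.154$. As $\theta\to0$, the ratio tends to $16/9$.

### B. Embedding Correlation Matrices

In the scalar example, the midpoint is minimax under every weighting. A lower bound against all linear estimators needs a set that has no good center. We use the set of correlation matrices, known as the elliptope [14], and its block version.

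Let $d=kn$, and partition $d\times d$ matrices into $k\times k$ blocks of size $n\times n$. Define

$$\mathcal T_{k,n}=\{T\text{ strictly block upper triangular}:\ I+T+T^T\succeq0\}. \tag{8}$$

Every block of such a $T$ is a contraction, and $\|T\|_F\le d$.

**Lemma 4:** *Let $G$ have depth $m\le\infty$, and let $k$ be an integer with $2\le k\le m+1$. For every $n$, every $d\times d$ matrix $\Lambda\succ0$, and every $\eta\in(0,1)$, there are an instance on $G$ with $M=N=d$, a matrix $\Gamma_0$, and a number $\lambda>0$ such that:*

1. *$\Gamma_{YY}=\lambda\Lambda$.*
2. *The Hausdorff distance in Frobenius norm between $\mathcal K':=\Gamma_0-\mathcal K$ and $\mathcal T_{k,n}$ is at most $\eta$.*
3. *If $m$ is finite and $k=m+1$, then $C_{\rm CAS}=\Gamma_0$.*

*For fixed $G,k$ and rational $\Lambda,\eta$, the construction is rational and takes polynomial time.*

*Proof:* See Appendix C. ■

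We will also replace the vector at node $s$ by $PX$, with $P$ invertible. This multiplies $\mathcal K$ and $C_{\rm CAS}$ by $P$. In the resulting instance,

$$R\big(P(\Gamma_0-F)\big)=\lambda^{-1}\max_{T\in\mathcal K'}\big\|P(T-F)\Lambda^{-1/2}\big\|_F^2 . \tag{9}$$

### C. Sharpness of the Constant

**Theorem 5:** *Let $G$ be any network, let $m\le\infty$ be its depth, and let $0<\rho<\rho_m$.*

*(a) There is an instance on $G$ in which every matrix $C$ satisfies $R_{w,y}(C)>\rho R^*_{w,y}$ for some $w$ and $y$.*

*(b) If $m$ is finite, there is an instance on $G$ with $R(C_{\rm CAS})>\rho R^*$.*

*Proof:* See Appendix D. ■

Together with Theorem 2 and (4), part (a) shows that $\rho_m$ is exactly the best factor that a linear estimator can guarantee on $G$ for all weightings at once. At finite depth, the cascade attains it. If even one minimal separator is not a clique, then no rule for choosing $C$, including maximum entropy, has a better guarantee of this kind than an arbitrary completion.

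## V. Computing the Minimax Estimator

Theorem 5(a) does not prevent us from minimizing the ordinary regret alone. For scalar $X$ and $Y$, two semidefinite programs give the endpoints of $\mathcal K$ and hence the solution. For growing dimensions the problem is intractable.

**Theorem 6:** *Fix a network of depth $2\le m\le\infty$. Unless P = NP, no algorithm takes a rational instance on this network and a rational $\gamma\in(0,1)$, runs in time polynomial in the input length and $1/\gamma$, and returns a matrix $C$ with $R(C)\le(1+\gamma)R^*$.*

*Proof:* See Appendix E. ■

The algorithm is not required to report the value of the regret. Combining Theorems 2, 5 and 6 gives the exact range of validity of [1, Theorem 3].

**Corollary 7:** *A network has depth one if and only if every instance on it admits a linear estimator that is minimax for all seminorms. If P ≠ NP, depth one is also equivalent to the existence of an approximation scheme as in Theorem 6.*

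## VI. Conclusions

For linear estimation from partially known covariances, the depth of the network determines the best weighting-independent guarantee. Assuming P ≠ NP, it also determines whether the minimax estimator can be computed efficiently. The exact optimality found by Michaeli and Eldar holds on all instances precisely at depth one. At every finite depth, the natural extension of their estimator has the best possible constant, $(2m/(m+1))^2$.

Two questions remain open. Theorem 6 excludes a fully polynomial scheme, but does not identify the best constant achievable in polynomial time for the ordinary regret alone. We have also not treated networks in which entire densities are known along the edges.

## Appendix A: Proof of Lemma 1

Two sets of nodes *touch* if they intersect or are joined by an edge. For a minimal separator $S$, let $A(S)$ and $B(S)$ be the components of $s$ and $t$ in $G-S$. They do not touch. By minimality, each node of $S$ has a neighbor in both.

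Let $S\ne S'$ be minimal separators. Neither contains the other. For $u\in S'\setminus S$, the connected set $A(S')\cup\{u\}\cup B(S')$ contains $s$ and $t$, so it meets $S$. Since $S\setminus S'$ is a clique, it therefore lies entirely in $A(S')$ or entirely in $B(S')$. In the latter case, the connected set $A(S')\cup(S'\setminus S)$ avoids $S$, so $S'\setminus S\subseteq A(S)$. After exchanging names if necessary, we may thus assume that $S\setminus S'\subseteq A(S')$.

Now $B(S')\cup(S'\setminus S)$ is connected, contains $t$, and avoids $S$, so it lies in $B(S)$. In turn, $A(S)\cup(S\setminus S')$ is connected, contains $s$, and avoids $S'$, so it lies in $A(S')$. The sets $A(S)$ are therefore strictly nested. Ordering them by inclusion gives (5) for $1\le i<j\le m$. The boundary cases hold because, for $1\le i\le m$, the set $A_i\cup S_i$ is connected and avoids $t$, while $B_i\cup S_i$ is connected and avoids $s$.

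Finally, suppose that $u\in S_i\setminus S_{i+1}$ and $v\in S_{i+1}\setminus S_i$ are nonadjacent. The sets $A=A_i\cup\{u\}$ and $B=B_{i+1}\cup\{v\}$ are connected and contain $s$ and $t$, respectively. Since $B\subseteq B_i$ and $A\subseteq A_{i+1}$, they do not touch. The complement of $A\cup B$ therefore contains a minimal separator $S_l$, and $u\in A_l$, $v\in B_l$. But $u\notin A_i$ forces $l>i$, while $v\notin B_{i+1}$ forces $l<i+1$. This is a contradiction.

## Appendix B: Proof of Theorem 2

Choose real random vectors $(Z_v)$ realizing a completion with $\Gamma_{XY}=\Gamma$. Regard their entries as elements of a complex Hilbert space with inner product $\mathbb E[a\bar b]$. Let $\Pi_i$ be the orthogonal projection onto the span of the entries of $V_i$. For $|\omega|=1$, the operator

$$\Theta_i(\omega)=\Pi_i+\omega(I-\Pi_i)$$

is unitary. For $i=1,\dots,m$ in this order, apply $\Theta_i(\omega)$ to the entries of the current vectors at all nodes of $A_i$.

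Before step $i$, the vectors at $S_i$ have not been changed, because $A_j\subseteq A_i$ for $j<i$. They are therefore fixed by $\Theta_i(\omega)$. Thus step $i$ acts by a single unitary on $A_i\cup S_i$ and by the identity outside $A_i$. Every node and every edge lies within one of these two sets, so all known blocks are preserved.

The final Gram matrix is Hermitian positive semidefinite, and its known blocks are real. Its real part is therefore a completion. Since $s$ belongs to all of $A_1,\dots,A_m$ and $t$ to none, we have $\operatorname{Re}\Psi(\omega)\in\mathcal K$ for $|\omega|=1$, where

$$\Psi(\omega)=\mathbb E\big[(\Theta_m(\omega)\cdots\Theta_1(\omega)X)\,Y^T\big].$$

This is a matrix polynomial of degree at most $m$, with $\Psi(1)=\Gamma$ and $\Psi(0)=C_{\rm CAS}$. With $\zeta=\exp(2\pi\mathrm i/(m+1))$, it follows that

$$C_{\rm CAS}=\frac1{m+1}\sum_{j=0}^m\operatorname{Re}\Psi(\zeta^j).$$

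By convexity, the average $\Gamma'$ of the terms with $j\ge1$ belongs to $\mathcal K$. This proves (7). Consequently,

$$\nu(\Gamma-C_{\rm CAS})=\frac m{m+1}\,\nu(\Gamma-\Gamma')\le\frac{2m}{m+1}\sqrt{R^*_\nu}.$$

Squaring and maximizing over $\Gamma$ completes the proof.

## Appendix C: Proof of Lemma 4

In both constructions, a node to which nothing is assigned carries the constant zero. We use the fact that every $T\in(1-\eta/d)\mathcal T_{k,n}$ satisfies

$$I+T+T^T\succeq(\eta/d)I, \tag{10}$$

and that this scaling moves each point of $\mathcal T_{k,n}$ by at most $\eta$.

*Finite depth.* Choose $\lambda$ so that $\Gamma_0:=\lambda\Lambda-I\succeq(d^3/\eta)I$. Define a reference law by $X\sim\mathcal N(0,\Gamma_0)$ and $Y=X+U$, with $U\sim\mathcal N(0,I)$ independent of $X$. Split $X,Y,U$ into $k$ blocks of length $n$. For $1\le a,l\le k$, give node $v$ a copy of $X_a$ if $v\in A_a$, and a copy of $Y_l$ if $v\in B_{l-1}$. Then $s$ carries exactly $X$ and $t$ carries exactly $Y$. Take the known blocks from the reference law.

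In any completion, copies of $X_a$ at adjacent nodes are equal almost surely, since their difference has zero covariance. As $A_a$ is connected, all copies of $X_a$ agree. The same holds for $Y_l$. Hence the only further constraints are the values of $\Gamma_{XX}$, $\Gamma_{YY}$, and those blocks $\Gamma_{X_aY_l}$ for which $A_a$ touches $B_{l-1}$.

These sets touch exactly when $l\le a$. If $l>a$, then $B_{l-1}\subseteq B_a$, which does not touch $A_a$. If $l\le a$, Lemma 1 supplies adjacent nodes

$$u\in S_{a-1}\setminus S_a\subseteq A_a,\qquad v\in S_a\setminus S_{a-1}\subseteq B_{a-1}\subseteq B_{l-1}.$$

Thus $\Gamma_{XY}=\Gamma_0-T$ is feasible exactly when $T$ is strictly block upper triangular and the resulting covariance of $(X,Y-X)$,

$$\begin{pmatrix}\Gamma_0&-T\\-T^T&I+T+T^T\end{pmatrix},$$

is positive semidefinite. The latter condition is $I+T+T^T\succeq T^T\Gamma_0^{-1}T$. By (10) and the choice of $\lambda$,

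$$(1-\eta/d)\mathcal T_{k,n}\subseteq\mathcal K'\subseteq\mathcal T_{k,n}.$$

This proves properties 1 and 2.

Now let $k=m+1$. By (5), $S_i$ meets $A_a$ exactly when $a>i$, and meets $B_{l-1}$ exactly when $l\le i$. The entries of $V_i$ therefore span the same space as those of

$$V_i'=(Y_1,\dots,Y_i,X_{i+1},\dots,X_k).$$

We may compute the cascade from the $V_i'$ under the reference law, with $V_0'=X$ and $V_k'=Y$. Each increment $V'_{i+1}-V'_i$ is independent of $V'_i$, so $\Gamma_{V'_iV'_{i+1}}=\Gamma_{V'_iV'_i}\succ0$. The product (6) telescopes to $\Gamma_{XX}=\Gamma_0$, proving property 3.

*Infinite depth.* Choose a minimal separator $S$ containing nonadjacent nodes $u_1,u_2$. Place $X$ at every node of $A(S)$, place $Y$ at every node of $B(S)$, and place an instrument $Z^{(i)}$ at $u_i$. As before, the copies agree in every completion. What is known is exactly the covariances of $(X,Z^{(i)})$ and $(Y,Z^{(i)})$ for $i=1,2$.

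Let $\mathcal K_i$ be the feasible set for instrument $i$ alone. Then $\mathcal K=\mathcal K_1\cap\mathcal K_2$. Indeed, two Gaussian laws with the same $(X,Y)$ marginal can be joined by drawing the instruments conditionally independently given $(X,Y)$.

We can arrange that

$$\mathcal K_i=\{C_i+L_iWL_i':\|W\|\le1\} \tag{11}$$

for any $C_i$ and invertible $L_i,L_i'$. To do so, let $Z^{(i)}=(X^{(i)},Y^{(i)})$ have covariance

$$\begin{pmatrix}\lambda I-L_iL_i^T&C_i\\C_i^T&\lambda\Lambda-L_i'^TL_i'\end{pmatrix},$$

which is positive definite for large $\lambda$. Specify the known blocks by $X=X^{(i)}+L_iU^{(i)}$ and $Y=Y^{(i)}+L_i'^TV^{(i)}$, where $U^{(i)}$ and $V^{(i)}$ each have covariance $I$ and are uncorrelated with $Z^{(i)}$. Their cross-covariance can be any contraction, which gives (11). For both instruments, $\Gamma_{XX}=\lambda I$ and $\Gamma_{YY}=\lambda\Lambda$.

Put $\Gamma_0=0$, $\epsilon=\eta/(4d^3)$, and $\Delta=\operatorname{diag}(\epsilon^2I,\epsilon^4I,\dots,\epsilon^{2k}I)$. In terms of $T=-\Gamma_{XY}$, choose the two sets (11) to be

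$$\big\|I-\epsilon(\tfrac12I+T)\big\|\le1\qquad\text{and}\qquad\|\Delta^{-1}T\Delta\|\le\epsilon. \tag{12}$$

The first condition is equivalent to $I+T+T^T\succeq\epsilon(\frac12I+T)^T(\frac12I+T)$. In the second, block $(i,j)$ of $T$ is multiplied by $\epsilon^{2(j-i)}$.

Every $T\in(1-\eta/d)\mathcal T_{k,n}$ satisfies the first condition, by (10) and $\|\frac12I+T\|\le2d$. It satisfies the second because $\epsilon^2d\le\epsilon$. In particular, a completion exists.

Conversely, let $T$ satisfy (12). Write $T=T_++T_-$, where $T_+$ is the strictly block upper triangular part. The second condition bounds each entry of $T_-$ by $\epsilon$ in absolute value, so $\|T_-\|_F\le d\epsilon$. The first then gives $T_+/(1+2d\epsilon)\in\mathcal T_{k,n}$. This matrix is within $d\epsilon+2d^2\epsilon\le\eta$ of $T$, proving property 2.

Both constructions use only rational operations. A suitable $\lambda$ of polynomial bit length is found by repeated doubling.

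## Appendix D: Proof of Theorem 5

If $m$ is finite, take $k=m+1$. Otherwise take $k$ so large that $\rho<\rho_{k-1}$. In both cases $\sqrt\rho<2(k-1)/k$. We use Lemma 4 with $n=1$.

Let $\sigma\in\{\pm1\}^k$, $T\in\mathcal T_{k,1}$, and $E=I+T+T^T$. Then $\sigma^TT\sigma=(\sigma^TE\sigma-k)/2$ and $0\le\sigma^TE\sigma\le k^2$. The extremes are attained at $E=(kI-\sigma\sigma^T)/(k-1)$ and $E=\sigma\sigma^T$. Hence $\sigma^TT\sigma$ ranges over

$$\big[-k/2,\ k(k-1)/2\big], \tag{13}$$

an interval with midpoint $k(k-2)/4$ and half-width $k^2/4$. Replacing $\mathcal T_{k,1}$ by $\mathcal K'$ moves each endpoint by at most $k\eta$.

*(a)* Take $\Lambda=I$. Suppose that $C=\Gamma_0-F$ satisfies $R_{w,y}(C)\le\rho R^*_{w,y}$ for all $w,y$.

First let both $w$ and $\Gamma_{YY}^{-1}y$ be the $i$th coordinate vector. Since $|T_{ii}|\le\eta$ on $\mathcal K'$, we have $R^*_{w,y}\le\eta^2$. As $\rho<4$, this gives $|F_{ii}|\le3\eta$.

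The average of $\sigma^TF\sigma$ over all sign vectors is $\operatorname{Tr}F$. Some $\sigma$ therefore has $\sigma^TF\sigma\le3k\eta$. Taking $w=\Gamma_{YY}^{-1}y=\sigma$ and using (13), we obtain

$$\frac{k(k-1)}2-4k\eta\le\sqrt\rho\,\Big(\frac{k^2}4+k\eta\Big).$$

This is false once $\eta$ is small enough in terms of $k$ and $\rho$.

*(b)* Let $\mathbf 1$ be the all-ones vector. Take $P=\mathbf 1\mathbf 1^T/k+\eta I$ and $\Lambda=P^{-2}$ in (9). As $\eta\to0$, the norm $\|P(T-F)P\|_F$ tends to $|\mathbf 1^T(T-F)\mathbf 1|/k$, uniformly on bounded sets.

The cascade corresponds to $F=0$, so (13) gives $\lambda R(C_{\rm CAS})\to((k-1)/2)^2$. The choice $F=\frac{k-2}4I$ gives $\limsup\lambda R^*\le(k/4)^2$. The ratio of these two numbers is $\rho_m$, so a small $\eta$ proves the claim.

## Appendix E: Proof of Theorem 6

*Step 1: A hard sign problem.* Given a nonzero integer $n\times n$ matrix $Q$, consider the following task:

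> Find $\xi\in\{\pm1\}$ such that $\sigma_1\tau_1=\xi$ for some maximizer of $\sigma^TQ\tau$ over $\sigma,\tau\in\{\pm1\}^n$.

An algorithm for this task that is polynomial in $n$ and $q=\sum_{ij}|Q_{ij}|$ solves unweighted MAX-CUT, which is NP-hard [15]. To see this, let $L$ be a graph Laplacian plus the identity, so that maximum cuts are the maximizers of $\sigma^TL\sigma$. Since $L\succ0$ and

$$2\sigma^TL\tau=\sigma^TL\sigma+\tau^TL\tau-(\sigma-\tau)^TL(\sigma-\tau),$$

every maximizer of $\sigma^TL\tau$ has $\sigma=\tau$. Let $Q$ be $L$ with its first two columns exchanged. The task then returns the value of $\sigma_1\sigma_2$ in some maximizer of $\sigma^TL\sigma$. Substituting $\sigma_2=\xi\sigma_1$ leaves a positive definite integer form in $n-1$ variables, with no larger $q$. Repeating this finds a maximum cut.

We now solve the task using an algorithm as in the theorem. We may assume that all maximizers have the same value $\xi$ of $\sigma_1\tau_1$, since otherwise either answer is correct.

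*Step 2: The instance.* Put $D=\operatorname{diag}(1,\dots,n)$, $J=\mathbf 1\mathbf 1^T/(2n)$, and

$$\epsilon=\frac1{100q^2n^3},\qquad\delta=\Big(\frac{\epsilon^2}{240n^6}\Big)^2,\qquad\eta=\delta^2,\qquad\gamma=\Big(\frac\delta{40n^3}\Big)^2.$$

Define

$$P_0=\begin{pmatrix}D&\epsilon D^{-1}Q&0\\0&D&0\\0&0&I\end{pmatrix},\qquad H=\begin{pmatrix}I&0&0\\0&D^2&J\\0&J&D^2\end{pmatrix},$$

and let $\Delta_1=\operatorname{diag}(I,\delta^{-1}I,I)$ and $\Delta_2=\operatorname{diag}(I,I,\delta I)$. Apply Lemma 4 and (9) with $k=3$, $P=P_0\Delta_1$, and $\Lambda^{-1}=\Delta_2H\Delta_2$. Up to the factor $\lambda^{-1}$, the ordinary regret is $\max_{T\in\mathcal K'}\|T-F\|_*^2$, where

$$\|T\|_*=\|P_0\Delta_1T\Delta_2H^{1/2}\|_F$$

is a Euclidean norm. The singular values of $P_0$ lie in $[\frac12,2n]$, and the eigenvalues of $H$ lie in $[\frac12,2n^2]$. Hence

$$\tfrac\delta3\|T\|_F\le\|T\|_*\le3n^2\|\Delta_1T\Delta_2\|_F\le\tfrac{3n^2}\delta\|T\|_F. \tag{14}$$

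For contractions $W_1,W_2$, let $[W_1,W_2]$ be the matrix with block $(1,2)$ equal to $W_1$, block $(2,3)$ equal to $W_2$, and all other blocks zero. These matrices form a set $\mathcal D$ that is symmetric about zero. By (14), $r_0:=\max_{\mathcal D}\|\cdot\|_*\le5n^3$.

If $T\in\mathcal T_{3,n}$ has blocks $T_{12},T_{13},T_{23}$ and $\|T'-T\|_F\le\eta$, then (14) gives

$$\big\|T'-[T_{12},T_{23}]\big\|_*\le3n^2\delta(1+\sqrt n)\le h:=6n^3\delta. \tag{15}$$

Every pair of contractions occurs as $(T_{12},T_{23})$: the choice $T_{13}=T_{12}T_{23}$ makes $I+T+T^T$ the covariance of a Gaussian Markov chain. Thus $\mathcal K'$ and $\mathcal D$ are within Hausdorff distance $h$ in $\|\cdot\|_*$.

*Step 3: Nearly longest points of $\mathcal D$ encode maximizers.* We use a quantitative form of von Neumann's trace inequality. Let $W$ be a contraction, and let $a_i,b_j\le1$ be the squared norms of its rows and columns. Then

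$$\begin{aligned}\sum_ii^4-\|DWD\|_F^2&=\tfrac12\sum_ii^4(2-a_i-b_i)+\tfrac12\sum_{i,j}(i^2-j^2)^2W_{ij}^2\\&\ge\tfrac12\sum_i(1-W_{ii}^2)\ \ge\ \tfrac14\|W-\operatorname{diag}\sigma\|_F^2,\end{aligned} \tag{16}$$

where $\sigma_i$ is the sign of $W_{ii}$, chosen arbitrarily at zero. The last step uses $\|W\|_F^2\le n$ and $W_{ii}^2\le|W_{ii}|$.

Direct multiplication gives

$$\big\|[W_1,W_2]\big\|_*^2=\|DW_1D\|_F^2+\|DW_2D\|_F^2+\frac\epsilon n(W_1\mathbf 1)^TQ(W_2\mathbf 1)+\epsilon^2\|D^{-1}QW_2D\|_F^2. \tag{17}$$

Let $\beta=\max\sigma^TQ\tau$ and $\phi=2\sum_ii^4$. Diagonal sign matrices show that $r_0^2\ge\phi+\epsilon\beta/n$.

For arbitrary contractions $W_1,W_2$, let $\sigma,\tau$ be their diagonal sign vectors. Let $\kappa$ be the larger of $\|W_1-\operatorname{diag}\sigma\|_F$ and $\|W_2-\operatorname{diag}\tau\|_F$. Since $\|Q\|_F\le q$, (16) and (17) give

$$\big\|[W_1,W_2]\big\|_*^2\le\phi-\frac{\kappa^2}4+\frac\epsilon n\sigma^TQ\tau+2\epsilon q\kappa+\epsilon^2q^2n^2.$$

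Suppose that the left side is at least $r_0^2-\epsilon^2$. Using $2\epsilon q\kappa\le\kappa^2/8+8\epsilon^2q^2$, we obtain

$$\frac{\kappa^2}8+\frac\epsilon n(\beta-\sigma^TQ\tau)\le10\epsilon^2q^2n^2=\frac\epsilon{10n}.$$

Hence $\kappa<0.1$. By integrality, $(\sigma,\tau)$ is a maximizer, so $\sigma_1\tau_1=\xi$.

Now let $T\in\mathcal T_{3,n}$ have $T_{12}=W_1$ and $T_{23}=W_2$, and write $\ell(T)$ for its scalar entry in position $(1,2n+1)$. Represent $I+T+T^T$ as a Gram matrix, with unit vectors $z_1,z_2,z_3$ at indices $1,n+1,2n+1$. Both $\sigma_1z_1$ and $\tau_1z_3$ have inner product at least $0.9$ with $z_2$. They are therefore within $2\sqrt{0.2}$ of each other, so their inner product is at least $0.6$. We have shown that, for $T\in\mathcal T_{3,n}$,

$$\big\|[T_{12},T_{23}]\big\|_*^2\ge r_0^2-\epsilon^2\quad\Longrightarrow\quad\xi\,\ell(T)\ge0.6. \tag{18}$$

*Step 4: The center reveals the sign.* Let $F^*$ and $r$ be the center and radius of the smallest $\|\cdot\|_*$-ball containing $\mathcal K'$. Centering a ball at zero gives $r\le r_0+h\le6n^3$. The ball of radius $r+h$ about $F^*$ contains $\mathcal D$, and so contains two opposite points of norm $r_0$. Thus $(r+h)^2\ge r_0^2+\|F^*\|_*^2$, which yields

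$$r\ge r_0-h,\qquad\|F^*\|_*^2\le4h(r_0+h)\le144n^6\delta.$$

Call $T'\in\mathcal K'$ a contact point if $\|T'-F^*\|_*=r$. For a contact point $T'$, choose $T\in\mathcal T_{3,n}$ with $\|T'-T\|_F\le\eta$. By (15),

$$\big\|[T_{12},T_{23}]\big\|_*\ge r-\|F^*\|_*-h\ge r_0-24n^3\sqrt\delta.$$

The square of the left side is therefore at least $r_0^2-240n^6\sqrt\delta=r_0^2-\epsilon^2$. By (18), $\xi\,\ell(T')\ge0.6-\eta\ge\frac12$.

The center of a smallest enclosing Euclidean ball is a convex combination of contact points, since otherwise a small move toward their convex hull would reduce the radius. Hence $\xi\,\ell(F^*)\ge\frac12$. Averaging squared distances with the same convex weights gives, for every $F$,

$$\max_{T'\in\mathcal K'}\|T'-F\|_*^2\ge r^2+\|F-F^*\|_*^2.$$

Suppose that the algorithm returns $C$ with $R(C)\le(1+\gamma)R^*$, and put $F=\Gamma_0-P^{-1}C$. Then $\|F-F^*\|_*\le r\sqrt\gamma$, and (14) gives

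$$\|F-F^*\|_F\le\frac{18n^3\sqrt\gamma}\delta<\frac12.$$

Thus $\ell(F)$ has sign $\xi$. The instance length and $1/\gamma$ are polynomial in $n$ and $q$, so the task of Step 1 is solved in polynomial time. It follows that P = NP.
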